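# Growth and Gain Limits of Extended PID Control for Uncertain Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional-integral-derivative (PID) controller is linear, but the plants it regulates are usually nonlinear, uncertain and noisy. Qu and Zhao (2025) proved an exponential mean square tracking estimate for extended PID control of nonaffine stochastic systems of any relative degree. They assumed global Lipschitz continuity in the state and a sufficient condition on the gains. We determine how far these two hypotheses can be relaxed. Suppose the input acts with strength at least $\phi(r)$, where $\phi(r)/r\ge1$ is nondecreasing. Suppose the state-dependent parts of the drift and diffusion are bounded by nondecreasing functions $\alpha(r)$ and $\beta(r)$ that are $O(r)$ at zero. We prove that some extended PID controller achieves the estimate on this whole class if and only if $\alpha(r)+\beta(r)^2/r\le\phi(\rho r)$ for some constant $\rho$. This holds in every dimension and for every relative degree, and it admits superlinear drift and diffusion when the input is superlinear too. For scalar plants, and for plants with additive input, a static map placed after the controller removes the restriction on growth at infinity. For linear bounds we give a frequency condition on the gains that contains the condition of Qu and Zhao. If there are at least five inputs and the plant may vary with time, this condition is also necessary, and it gives the best constant for the time-averaged error.

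## 1 Introduction

Most feedback loops in industry are closed by PID controllers, which are tuned with little knowledge of the plant. A theory of PID should therefore say which uncertain plants this structure can regulate, and which gains do so.

For nonaffine systems of relative degree two with bounded state derivatives, explicit stabilizing gains were found by Zhao and Guo [13], and in the stochastic case by Zhang, Zhao and Guo [9]. Exact gain regions are now known for deterministic systems of low order. Zhao [10] obtained them for multivariable systems of orders one and two. Zhao, Zhu and Guo [15] obtained them for second order systems under one-sided derivative bounds. For higher relative degree one uses the extended PID controller of [12]; see also [4].

The work closest to ours is that of Qu and Zhao [7]. Their main theorem concerns stochastic systems of any relative degree whose drift and diffusion are globally Lipschitz in the state. For gains in an explicit set, it bounds the mean square error by an exponentially decaying term plus a multiple of the noise intensity at the setpoint.

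The Lipschitz hypothesis cannot simply be deleted, since linear PID fails for some superlinear plants [11, 14]. Zhao, Wang and Xue [14] respond by letting the gains depend on the state or the error, and funnel control [1] also uses variable gains. This leaves the question of exactly which growth rates a controller with constant gains can tolerate in the presence of noise.

We improve the main theorem of [7] in two ways.

1. Theorem 1 replaces Lipschitz continuity by one inequality between the growth of the drift, the diffusion and the input action. For the classes defined in Section 2, this inequality is necessary and sufficient for the estimate of [7] to be attainable. The estimate keeps its quadratic dependence on the initial state, however fast the coefficients grow.
2. Theorem 2 enlarges the gain set of [7] when the bounds are linear. The new set is exact for time-varying plants with at least five inputs, and Theorem 3 gives the best time-averaged error constant in that setting. For time-invariant plants with at least two inputs, we prove exactness on part of the gain space only.

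Section 2 states the problem. Sections 3 and 4 treat growth and gains respectively. Section 5 contains the proofs, Section 6 gives examples, and Section 7 concludes.

## 2 Mathematical Formulation

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $r^+=\max\{r,0\}$ and $\mathrm i=\sqrt{-1}$. The coordinate vectors of $\mathbb R^d$ are $\iota_1,\dots,\iota_d$. A polynomial is Hurwitz if all its roots have negative real parts. A map $\psi$ is monotone if $(\psi(z)-\psi(z'))^\top(z-z')\ge0$ for all $z,z'$ in its domain.

### 2.2 The Control System

For $n,d,m\ge1$, consider
$$
dx_i=x_{i+1}\,dt\quad(1\le i<n),\qquad dx_n=f(t,x;u)\,dt+g(t,x)\,dB_t. \tag{1}
$$
Here $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, $u\in\mathbb R^d$, $B$ is an $m$-dimensional Brownian motion, and $x(0)$ is deterministic. The functions $f,g$ are continuous, and locally Lipschitz in $(x,u)$, locally uniformly in $t$. For a setpoint $y^*\in\mathbb R^d$, the extended PID controller is
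$$
u(t)=k_0\int_0^te(s)\,ds+k_1e(t)+\dots+k_ne^{(n-1)}(t),\qquad e=y^*-x_1. \tag{2}
$$
Put $k=(k_0,\dots,k_n)$, $z^*=(y^*,0,\dots,0)$ and $\tilde x=x-z^*$.

### 2.3 Assumptions

The uncertainty is described by three functions $\phi,\alpha,\beta:[0,\infty)\to[0,\infty)$, subject to the following standing conventions.

- The function $\phi$ is locally Lipschitz, $\phi(0)=0$, and $\gamma(r):=\phi(r)/r$ is nondecreasing with $\gamma\ge1$. In particular $\phi(cr)\ge c\phi(r)$ for $c\ge1$.
- The functions $\alpha,\beta$ are nondecreasing and $O(r)$ as $r\to0$.

**Assumption 1.** There is $u^*\in\mathbb R^d$ such that, for all $t,x,v$,
$$v^\top f(t,x;u^*+v)\ge|v|\big[\phi(|v|)-\alpha(|\tilde x|)\big].$$

**Assumption 2.** There is $\delta\ge0$ such that $\|g(t,x)\|_{\rm HS}\le\delta+\beta(|\tilde x|)$ for all $t,x$.

Let $\mathcal F(\phi,\alpha,\beta)$ be the class of all $(f,g,y^*,u^*,\delta)$ satisfying both assumptions. We denote it by $\mathcal F_{L,M}$ when $\phi(r)=r$, $\alpha(r)=Lr$ and $\beta(r)=Mr$.

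**Remark 1.** Let $\mathcal S_{L,M}$ consist of the plants with the following properties at every time $t$:

- $f$ is $L$-Lipschitz in $x$ and $C^1$ in $u$, and the symmetric part of $\partial f/\partial u$ is at least $I_d$;
- $g$ is $M$-Lipschitz in $x$;
- $f(t,z^*;u^*)=0$ and $\|g(t,z^*)\|_{\rm HS}=\delta$.

Integrating $\partial f/\partial u$ along a segment shows that $\mathcal S_{L,M}\subset\mathcal F_{L,M}$. The plants of [7] are the time-invariant members of $\mathcal S_{L,M}$.

## 3 Global Mean Square Stability

The following property is the conclusion of [7, Theorem 1].

**Definition 1.** A vector $k$ of positive gains *regulates* a class if there are $C_1,C_2,\lambda>0$ such that, for every member and every $x(0)$, the solution of (1)–(2) is global, $\sup_t\mathbf E|u(t)|^2<\infty$, and
$$
\mathbf E|\tilde x(t)|^2\le C_1\big[|\tilde x(0)|^2+|u^*|^2\big]\mathrm e^{-\lambda t}+C_2\delta^2,\qquad t\ge0. \tag{3}
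$$

Our first result needs a bound on the drift only where the input is large compared with the state.

**Proposition 1.** Let $a(s)=\sum_{i=0}^na_is^i$ be a real monic polynomial whose roots have real parts less than $-\mu<0$, and let $p\ge2$. There are constants $c_*,C$, depending only on $(a,\mu,p)$, with the following property. Suppose that, for some $\rho\ge1$,
$$
v^\top f(t,x;u^*+v)\ge\tfrac12|v|\phi(|v|)\quad\text{whenever }|v|\ge\rho|\tilde x|, \tag{4}
$$
$$
\|g(t,x)\|_{\rm HS}^2\le2\delta^2+2|\tilde x|\phi(\rho|\tilde x|). \tag{5}
$$
If $k_i=\kappa a_i$ with $\kappa\ge c_*\rho$, then the solution is global and
$$
\Big(\mathbf E\Big[|\tilde x(t)|^p+\frac{|u(t)-u^*|^p}{\kappa^p}\Big]\Big)^{1/p}\le C\Big[\Big(|\tilde x(0)|+\frac{|u^*|}{\kappa}\Big)\mathrm e^{-\mu t/8}+\frac{\delta}{\sqrt\kappa}\Big]. \tag{6}
$$

We can now state the main result.

**Theorem 1.** Let $n,d,m\ge1$. Some gain vector regulates $\mathcal F(\phi,\alpha,\beta)$ if and only if there is $\rho\ge1$ such that
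$$
\alpha(r)+\frac{\beta(r)^2}{r}\le\phi(\rho r)\qquad\text{for all }r>0. \tag{7}
$$
More precisely:

(i) If (7) holds, then (6) holds on the whole class for every $(a,\mu,p)$ as in Proposition 1 and every $\kappa\ge2c_*\rho$.

(ii) If (7) fails for every $\rho$, then the class contains one time-invariant plant, with $y^*=u^*=0$ and $\delta=0$, such that for every $k\in\mathbb R^{n+1}$,
$$\sup_{x(0)\ne0}\ \sup_{t\ge0}\ \frac{\mathbf E|x(t)|^2}{|x(0)|^2}=\infty.$$
Here $|x(t)|=\infty$ after an explosion.

**Remark 2.** Let $\phi=r+r^l$, $\alpha=L(r+r^{l_1})$ and $\beta=M(r+r^{l_2})$, with $L,M>0$ and all exponents at least one. Then (7) holds for some $\rho$ exactly when
$$l_1\le l\quad\text{and}\quad l_2\le(l+1)/2 .$$
The setting of [7] corresponds to $l=l_1=l_2=1$.

**Remark 3.** In part (i), any decay rate can be reached by choosing $a$, and $C_2=O(1/\kappa)$. Part (ii) rules out the estimate (3). It makes no assertion about weaker forms of stability.

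When $\phi(r)=r$, condition (7) forces linear growth. In the following two cases the controller can supply the missing input strength.

**Corollary 1.** Let $\alpha,\beta$ be as in Section 2.3, with arbitrary growth at infinity. There is a map $\Phi:\mathbb R^d\to\mathbb R^d$, depending only on $\alpha,\beta$, with the following property. Let a plant satisfy Assumptions 1–2 with $\phi(r)=r$, and suppose that $d=1$ or that $f=h(t,x)+u$. Apply $u=\Phi(\nu)$, where $\nu$ is the right side of (2), with $k_i=\kappa a_i$ as in Proposition 1 and $\kappa\ge2c_*$. Then the solution is global and satisfies (3), with constants independent of the plant.

## 4 Parameter Design and Performance Analysis

We now consider linear bounds. For positive gains and $\omega>0$, define
$$
K(s)=\sum_{i=0}^nk_is^i,\qquad S(\omega)=\sum_{i=1}^n\omega^{2i},
$$
$$
U(\omega)=\frac{|K(\mathrm i\omega)|^2}{S(\omega)},\qquad H(\omega)=U(\omega)+\frac{\operatorname{Re}[(\mathrm i\omega)^{n+1}K(-\mathrm i\omega)]}{S(\omega)},
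$$
$$
\Delta=\sup_{\tau\ge0}\ \inf_{\omega>0}\Big[H(\omega)-\tau U(\omega)-\frac{L^2}{4\tau}\Big].
$$
At $\tau=0$, the term $L^2/(4\tau)$ means $0$ if $L=0$ and $+\infty$ otherwise. As $\omega\to\infty$ we have $U\to k_n^2$ and $H\to k_n^2-k_{n-1}$. Hence
$$
\Delta\le\Delta_\infty:=k_n^2-k_{n-1}-Lk_n. \tag{8}
$$

**Theorem 2.** For positive gains, consider the condition
$$
s^{n+1}+K(s)\ \text{is Hurwitz}\quad\text{and}\quad 2\Delta>k_nM^2. \tag{9}
$$

(i) In every dimension, (9) implies that $k$ regulates $\mathcal F_{L,M}$.

(ii) If $d\ge5$ and $k$ regulates $\mathcal S_{L,M}$, then (9) holds.

**Remark 4.** The gain condition of [7] is
$$
\min\{k_0^2,\ k_{i-1}^2-2k_{i-2}k_i\ (2\le i\le n),\ k_n^2-k_{n-1}\}>\bar k:=L\sum_{i=0}^nk_i+k_nM^2. \tag{10}
$$
It implies (9). Indeed, let $A$ be the companion matrix of $s^{n+1}+K(s)$. By [7, Proposition 2], condition (10) gives a matrix $P>0$ with last column $k$ such that $PA+A^\top P+2\bar kI<0$. Thus $A$ is Hurwitz. Testing this inequality on $(1,\mathrm i\omega,\dots,(\mathrm i\omega)^n)^\top$ gives $SH\ge(\bar k+\epsilon)(1+S)$ for some $\epsilon>0$. Also $SU\le|k|^2(1+S)$. The choice $\tau=L/(2|k|)$ now yields $\Delta>\bar k-L|k|\ge k_nM^2$. Section 6 shows that (9) is strictly weaker than (10).

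Under (9), put $M_c=\sqrt{2\Delta/k_n}$. The margin $M_c-M$ determines the tracking error.

**Theorem 3.** Assume (9). For every $C_3>(M_c-M)^{-2}$ there is $C_4$ such that all members of $\mathcal F_{L,M}$ satisfy
$$
\int_0^T\mathbf E|\tilde x(t)|^2dt\le C_4\big[|\tilde x(0)|^2+|u^*|^2\big]+C_3\delta^2T,\qquad T\ge0. \tag{11}
$$
If $d\ge5$, then (11) cannot hold uniformly on $\mathcal S_{L,M}$ with $C_3<(M_c-M)^{-2}$. Neither can (3) with $C_2<(M_c-M)^{-2}$.

The plants used for necessity in Theorems 2 and 3 vary with time. For the time-invariant class we have a partial converse.

**Proposition 2.** Let $d\ge2$. If $k$ regulates the time-invariant members of $\mathcal S_{L,M}$, then $s^{n+1}+K(s)$ is Hurwitz and $2\Delta_\infty>k_nM^2$. Consequently, among gains with $\Delta=\Delta_\infty$, condition (9) is necessary and sufficient for the class of [7] itself.

## 5 Proof of the Main Results

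As in [7], set
$$y_0(t)=\frac{u^*}{k_0}-\int_0^te(s)\,ds,\qquad(y_1,\dots,y_n)=\tilde x,$$
omitting the first term of $y_0$ when $u^*=0$. Write
$$Y=(y_0,\dots,y_n),\qquad w=(y_0,\dots,y_{n-1}),\qquad\sigma=\sum_{i=0}^nk_iy_i=u^*-u.$$

### Proof of Proposition 1

We use the usual high-gain splitting into a fast variable and stable remaining dynamics [4, 12]. Increasing $\delta$ preserves (5), so we may assume $\delta>0$. Below, $C$ depends only on $(a,\mu,p)$.

*Step 1: a comparison process.* Put $\xi=\sigma/\kappa$ and $\ell=\sum_{i<n}a_iy_{i+1}$. With $A_a$ the companion matrix of $a$,
$$d\xi=(\ell+f)\,dt+g\,dB,\qquad\dot w=(A_a\otimes I_d)w+(0,\dots,0,\xi).$$
Define
$$q=2p+2,\qquad\epsilon=\frac{\mu}{16\mathrm e},\qquad\delta_1=\frac{6\sqrt q\,\delta}{\epsilon\sqrt\kappa},$$
$$R(t)=\delta_1+\mathrm e^{-\mu t}\Big(|w(0)|+\frac{|\xi(0)|}{\epsilon}\Big)+\int_0^t\mathrm e^{-\mu(t-s)}|\xi(s)|\,ds,\qquad Z=(|\xi|-\epsilon R)^+.$$
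Then $R\ge\delta_1$, $Z(0)=0$ and $\dot R=-\mu R+|\xi|+\mu\delta_1$. Since $\|\mathrm e^{A_at}\|\le C\mathrm e^{-\mu t}$, we have $|w|\le CR$, and therefore
$$|Y|\le C(R+Z). \tag{12}$$
On $\{Z>0\}$ we have $R<|\xi|/\epsilon$. Hence there is $c_1\ge\max\{1,\mu\}$, depending only on $(a,\mu)$, such that $|\tilde x|+|\ell|\le c_1|\xi|$ on this set. Take $c_*=32qc_1^2$.

*Step 2: the drift of $Z^q$.* Work on $\{Z>0\}$ and put $\Gamma=\gamma(\kappa|\xi|)\ge1$. Since $\kappa|\xi|\ge\rho|\tilde x|$, condition (4) applies to $v=-\kappa\xi$. Using also $\dot R\ge-\mu R$, we get
$$\frac{\xi^\top(\ell+f)}{|\xi|}-\epsilon\dot R\le(c_1+\mu)|\xi|-\tfrac12\kappa\Gamma|\xi|\le-\tfrac14\kappa\Gamma|\xi|.$$
From (5) and $\epsilon\delta_1\le|\xi|$,
$$\|g\|_{\rm HS}^2\le\frac{\kappa|\xi|^2}{18q}+2\rho c_1^2\Gamma|\xi|^2\le\frac{\kappa\Gamma|\xi|^2}{8q}.$$
The function $Z^q$ is $C^2$ in $(\xi,R)$ for $R>0$, and its Hessian in $\xi$ is at most $q^2Z^{q-2}I_d$. Its Itô drift $D$ vanishes when $Z=0$, and otherwise satisfies
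$$D\le\frac q{16}\kappa\Gamma|\xi|Z^{q-2}\big(|\xi|-4Z\big).$$
Set $G(r)=\frac q8\kappa\gamma(2\kappa\epsilon r)$. We claim that
$$
D\le G(r)\big[2(2\epsilon r)^q-Z^q\big]\qquad\text{for every }r\ge R. \tag{13}
$$
If $|\xi|\ge2\epsilon r$, then $Z\le|\xi|\le2Z$ and $\Gamma\ge\gamma(2\kappa\epsilon r)$, so $D\le-G(r)Z^q$. If $|\xi|<2\epsilon r$, then $D\le\frac12G(r)(2\epsilon r)^q$ and $Z^q\le(2\epsilon r)^q$. This proves (13).

*Step 3: a weighted Lyapunov function.* The rate $G$ may be unbounded, so we weight $Z^q$ by an average of its reciprocal:
$$\chi(R)=\int_R^{\mathrm eR}\frac{dr}{rG(r)}.$$
The function $G$ is continuous and nondecreasing, and $G\ge G_0:=q\kappa/8\ge4q^2\mu$. Thus
$$0<\chi\le1/G_0,\qquad-1/(G_0R)\le\chi'(R)\le0,\qquad\frac d{dt}\chi(R)\le\mu/G_0\le\tfrac14.$$
Divide (13) by $rG(r)$ and integrate over $[R,\mathrm eR]$. Since $2\mathrm e\epsilon=\mu/8$, this gives $\chi(R)D\le2(\mu/8)^qR^q-Z^q$. The drift of $\chi(R)Z^q$ is therefore at most
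$$2(\mu/8)^qR^q-\tfrac34Z^q.$$

Next, $\dot R\le-\frac34\mu R+Z+\mu\delta_1$. For $h\ge0$ we have $R^{q-1}h\le\frac\mu4R^q+(4/\mu)^{q-1}h^q$. With $b=q(4/\mu)^{q-1}$, it follows that
$$\frac d{dt}R^q\le-\frac{q\mu}4R^q+bZ^q+b\mu^q\delta_1^q.$$
Let $V=R^q+4b\chi(R)Z^q$. Note that $8b(\mu/8)^q=2^{1-q}q\mu\le q\mu/8$ and $\frac{q\mu}8\cdot4b\chi\le b$. Hence the drift of $V$ is at most
$$-\frac{q\mu}8V-bZ^q+b\mu^q\delta_1^q.$$
A bound on $V$ bounds $R$, hence bounds $\chi(R)$ from below, and so bounds $Z$ and $Y$. By Lemma A1 the solution is global and
$$
\mathbf EV(t)\le C\varpi(t)^q,\qquad\varpi(t):=R(0)\mathrm e^{-\mu t/8}+\delta_1. \tag{14}
$$

*Step 4: removing the weight.* Fix $t$, and put $t_0=(t-1)^+$ and $\varpi=\varpi(t)$. By Lemma A1,
$$V(s)+b\int_{t_0}^sZ(s')^q\,ds'+b\mu^q\delta_1^q(t-s),\qquad t_0\le s\le t,$$
is a nonnegative supermartingale. By (14) its initial mean is at most $C\varpi^q$. Consequently
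$$
\int_{t_0}^t\mathbf EZ(s)^q\,ds\le C\varpi^q,\qquad\mathbf P\Big(\sup_{[t_0,t]}R\ge r\Big)\le C(\varpi/r)^q. \tag{15}
$$
Choose a deterministic $t_1\in[t_0,t]$ with $\mathbf EZ(t_1)^q\le C\varpi^q$. For $t\ge1$ this is possible by (15), and for $t<1$ we take $t_1=0$.

For a constant $r>0$, let $T_r=\inf\{s\ge t_1:R(s)\ge r\}$. Apply Itô's formula to $\mathrm e^{G(r)(s-t)}Z(s)^q$ on $[t_1,t\wedge T_r]$. By (13), localization and Fatou's lemma,
$$\mathbf E\big[Z(t)^q;\,T_r>t\big]\le\mathbf EZ(t_1)^q+2(2\epsilon r)^q.$$
The size of $G(r)$ does not enter this bound. Together with (15), it gives
$$\mathbf P(Z(t)>h)\le C(\varpi/r)^q+C(\varpi^q+r^q)/h^q.$$
For $h\ge\varpi$, take $r=\sqrt{\varpi h}$. The right side is then at most $C(\varpi/h)^{p+1}$, so $\mathbf EZ(t)^p\le C\varpi^p$. By (12) and (14), $\mathbf E|Y(t)|^p\le C\varpi^p$. Finally, $R(0)\le C|Y(0)|+\delta_1$ and $|Y(0)|\le|\tilde x(0)|+|u^*|/(\kappa a_0)$. This proves (6). ∎

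### Proof of Theorem 1

(i) If $|v|\ge2\rho|\tilde x|$, then (7) gives $\alpha(|\tilde x|)\le\phi(|v|/2)\le\frac12\phi(|v|)$. It also gives $\beta(r)^2\le r\phi(\rho r)$. Thus (4) and (5) hold with $2\rho$ in place of $\rho$, and Proposition 1 applies. The case $p=2$ shows that the gains regulate the class.

(ii) We use a rescaling argument. A deterministic argument of this type appears in [15, Proposition 2.6].

For each integer $j\ge1$, choose $r_j$ with
$$\alpha(r_j)+\beta(r_j)^2/r_j>\phi(2jr_j)\ge2\phi(jr_j)\ge2jr_j.$$
The function $\alpha(r)/r+\beta(r)^2/r^2$ is bounded on bounded intervals, so $r_j\to\infty$. Restrict $j$ to an infinite set on which the intervals $[r_j,jr_j]$ are disjoint and one of the following alternatives always holds:
$$\text{(a)}\ \ F_j:=\alpha(r_j)>\phi(jr_j),\qquad\qquad\text{(b)}\ \ F_j:=\beta(r_j)^2/r_j>\phi(jr_j).$$
Let $\pi(s)=\min\{(s-1)^+,1\}$, $\pi_j(s)=\min\{\pi(s),(j-s)^+\}$ and $\varphi(u)=\phi(|u|)u/|u|$, with $\varphi(0)=0$. Define the plant by
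$$\text{(a)}\quad f=\varphi(u)+\sum_j\alpha(r_j)\pi_j(\iota_1^\top x_n/r_j)\,\iota_1,\qquad g=0;$$
$$\text{(b)}\quad f=\varphi(u),\qquad g\,dB=\sum_j\beta(r_j)\pi_j(\iota_1^\top x_n/r_j)\,\iota_1\,dB^1.$$
The summands have disjoint supports, and $|x|\ge r_j$ on the $j$th support. So the plant is locally Lipschitz and belongs to the class, with $y^*=u^*=0$ and $\delta=0$.

Fix any $k$ and start at $x(0)=(0,\dots,0,2r_j\iota_1)$. Put $\theta_j=r_j/F_j\le1/j$ and $Y^j(s)=Y(\theta_js)/r_j$. While $1<\iota_1^\top y_n^j<j$,
$$dy_i^j=\theta_jy_{i+1}^j\,ds\ \ (i<n),\qquad dy_n^j=\frac{1}{F_j}\varphi\Big(-r_j\sum_ik_iy_i^j\Big)ds+\pi_j(\iota_1^\top y_n^j)\,\iota_1\,dW.$$
Here $W(s)=s$ in case (a), and $W$ is a standard Brownian motion in case (b). If $|\sum_ik_iy_i^j|\le N\le j$, the input term has norm at most $\phi(Nr_j)/\phi(jr_j)\le N/j$.

Apply Lemma A2 on the open set $\{\iota_1^\top y_n>1\}$. It shows that $Y^j(s)$ converges in law to $(0,\dots,0,X(s)\iota_1)$, where
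$$dX=\pi(X)\,dW,\qquad X(0)=2.$$
The lemma applies because $\pi$ is Lipschitz and vanishes at $1$, so that $X$ never reaches $1$. By Fatou's lemma, the supremum in (ii) is at least $\frac14\sup_s\mathbf EX(s)^2$.

In case (a), $X(s)=2+s$. In case (b), $X$ is a positive martingale of mean $2$. It converges almost surely and has finite total quadratic variation, so its limit is $1$. It is therefore not bounded in $L^2$. The supremum is infinite in both cases. ∎

### Proof of Corollary 1

Let
$$\phi_1(r)=\int_0^{2r}\Big[1+\sup_{0<h\le s}\Big(\frac{\alpha(h)}h+\frac{\beta(h)^2}{h^2}\Big)\Big]ds.$$
This function is convex, meets the conventions of Section 2.3, and satisfies (7) with $\rho=1$. Put $\Phi(\nu)=c_\nu\nu$, where $c_\nu=\phi_1(2|\nu|)/|\nu|$, extended by continuity at $0$. Then $\Phi$ is a locally Lipschitz bijection, and $\nu^*=\Phi^{-1}(u^*)$ satisfies $|\nu^*|\le|u^*|$.

Let $v=\nu-\nu^*$. One of $|\nu|,|\nu^*|$ is at least $|v|/2$, and $c_\nu$ is nondecreasing in $|\nu|$. Hence
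$$v^\top(\Phi(\nu)-u^*)=\tfrac12(c_\nu+c_{\nu^*})|v|^2+\tfrac12(c_\nu-c_{\nu^*})(|\nu|^2-|\nu^*|^2)\ge|v|\phi_1(|v|).$$
If $d=1$, this shows that $\Phi(\nu)-u^*$ has the sign of $v$ and modulus at least $\phi_1(|v|)$. If $f=h+u$, Assumption 1 says that $|h+u^*|\le\alpha(|\tilde x|)$. In either case the plant with drift $f(t,x;\Phi(\nu))$ and input $\nu$ belongs to $\mathcal F(\phi_1,\alpha,\beta)$. Now apply Theorem 1(i). ∎

### Proof of Theorem 2(i) and of (11)

The argument is of Kalman–Yakubovich–Popov type. We write it with the two-variable polynomials of [8].

Fix $M'\in(M,M_c)$. Choose $\tau$ such that $\inf_\omega(H-\tau U)>\theta$, where $\theta=L^2/(4\tau)+k_nM'^2/2$. Letting $\omega\to\infty$ shows that $\tau<1$. The even polynomial $\Pi=S\,(H-\tau U-\theta)$ has degree at most $2n$. It dominates a positive multiple of $S$, and $\Pi(0)=(1-\tau)k_0^2>0$. Hence $\Pi\ge\epsilon(1+S)$ on $\mathbb R$ for some $\epsilon>0$. By spectral factorization,
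$$\Pi(\omega)-\epsilon(1+S(\omega))=|Q(\mathrm i\omega)|^2$$
for a real polynomial $Q$ of degree at most $n$.

It follows that the symmetric polynomial
$$\tfrac12\big[s_1^{n+1}K(s_2)+s_2^{n+1}K(s_1)\big]+(1-\tau)K(s_1)K(s_2)-\theta\sum_{i=1}^n(s_1s_2)^i-\epsilon\sum_{i=0}^n(s_1s_2)^i-Q(s_1)Q(s_2)$$
vanishes when $s_2=-s_1$. So it equals $\frac12(s_1+s_2)\sum_{i,j=0}^np_{ij}s_1^is_2^j$ for a real symmetric matrix $(p_{ij})$. Comparing the coefficients of $s_1^{n+1}$ gives $p_{nj}=k_j$.

Let $V=\frac12\sum p_{ij}y_i^\top y_j$. In the polynomial identity, replace $s_1^is_2^j$ by $y_i^\top y_j$, with $y_{n+1}=f$. The drift of $V$ then satisfies
$$\mathcal LV\le\sigma^\top f+(1-\tau)|\sigma|^2-\theta|\tilde x|^2-\epsilon|Y|^2+\tfrac12k_n\|g\|_{\rm HS}^2.$$
Assumptions 1–2 and the Cauchy–Schwarz inequality give
$$\sigma^\top f\le-(1-\tau)|\sigma|^2+\frac{L^2}{4\tau}|\tilde x|^2,\qquad\|g\|_{\rm HS}^2\le M'\Big[\frac{\delta^2}{M'-M}+M|\tilde x|^2\Big].$$
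Therefore
$$
\mathcal LV\le-\epsilon|Y|^2+\frac{k_nM'(M'-M)}2\Big[\frac{\delta^2}{(M'-M)^2}-|\tilde x|^2\Big]. \tag{16}
$$
Apply (16) to the plant $f=u-u^*$, $g=0$. Its solutions tend to zero by the Hurwitz condition, so $V(Y(0))\ge\epsilon\int_0^\infty|Y|^2dt$. Thus $V$ is positive definite.

For a general plant, Lemma A1 and (16) now give (3), the boundedness of $\mathbf E|u|^2$, and (11) with $C_3=(M'-M)^{-2}$. Since $M'$ can be taken arbitrarily close to $M_c$, the proof is complete. ∎

### Proof of Theorem 2(ii) and of the lower bounds in Theorem 3

For the plant $f=u-u^*$, $g=0$, every $Y(0)$ can be obtained by choosing $x(0)$ and $u^*$. A root $s_0$ of $s^{n+1}+K(s)$ is nonzero, and it gives a solution with $y_1=\operatorname{Re}(s_0\mathrm e^{s_0t})\iota_1$. Hence (3) forces the Hurwitz condition.

Now fix any $M'>M$ with $\theta_0:=k_nM'^2/2>\Delta$. Put $\delta=M'-M$ and $y^*=0$. We construct plants in $\mathcal S_{L,M}$ for which $|x(t)|$ stays close to $1$ for an arbitrarily long time.

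*Step 1: two frequencies.* We claim that the convex hull of the curve $\mathcal C=\{(U(\omega),H(\omega)):\omega>0\}$ meets the open convex set
$$\mathcal D=\{(U,H):U>0,\ H<\theta_0+L\sqrt U\}.$$
Otherwise a line separates the two sets. It is not vertical, since $\mathcal C$ has points with $U>0$ and $\mathcal D$ projects onto $(0,\infty)$. Write it as $H=\tau U+r$. The set $\mathcal D$ lies below it, so $\tau\ge0$ and $r\ge\theta_0+L^2/(4\tau)$. The curve $\mathcal C$ lies above it, so $\Delta\ge\theta_0$, a contradiction.

By Fenchel's refinement of Carathéodory's theorem [3], every point in the convex hull of a connected planar set is a convex combination of two of its points. Thus there are $\omega_1,\omega_2>0$ and weights $\nu_1,\nu_2\ge0$ with sum one such that
$$(U_*,H_*):=\sum_{j=1}^2\nu_j\big(U(\omega_j),H(\omega_j)\big)\in\mathcal D.$$
Identify the first four coordinates of $\mathbb R^d$ with $\mathbb C^2$. Define the reference motion
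$$\bar y_0(t)=\Big(\sqrt{\nu_j/S(\omega_j)}\ \mathrm e^{\mathrm i\omega_jt}\Big)_{j=1,2},\qquad\bar y_i=\bar y_0^{(i)},$$
and define $\bar Y,\bar w,\bar x,\bar\sigma$ accordingly. Then, at all times,
$$|\bar x|=1,\qquad|\bar\sigma|=\upsilon:=\sqrt{U_*},\qquad\bar\sigma^\top(\bar\sigma+\bar y_{n+1})=H_*.$$
Take $x(0)=\bar x(0)$ and $u^*=k_0\bar y_0(0)$, so that $Y(0)=\bar Y(0)$.

*Step 2: the plants.* Put
$$\mathbf n=\frac{\bar\sigma}{\upsilon},\qquad\zeta=\Big(L+\frac{\theta_0}\upsilon\Big)\mathbf n-\bar\sigma-\bar y_{n+1},\qquad\Theta=\frac{\zeta\mathbf n^\top-\mathbf n\zeta^\top+(\mathbf n^\top\zeta)\mathbf n\mathbf n^\top}{\upsilon}.$$
Since $\bar\sigma^\top\zeta=L\upsilon+\theta_0-H_*>0$, we have $\Theta+\Theta^\top\ge0$. Also $\Theta\bar\sigma=\zeta$. Hence the linear drift
$$f_0=-\sigma-\Theta(t)\sigma+L\,\mathbf n(t)\,\bar x(t)^\top x$$
equals $\bar y_{n+1}-(\theta_0/\upsilon)\mathbf n$ along the reference motion. The noise will supply the missing term.

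Write $s=\mathbf n^\top\sigma$, $\eta=\iota_5^\top\sigma$ and $\psi(s,\eta)=(-\eta^2/s,\eta)$. Let $\mathcal K$ be the closed disc of radius $\upsilon/2$ about $(\upsilon,0)$. For $\Lambda\ge1$, Lemma A3 gives a smooth, globally Lipschitz, monotone map $\psi^\Lambda$ with $\psi^\Lambda(0)=0$ and $|\psi^\Lambda-\psi|\le\Lambda^{-2}$ on $\mathcal K$. With $\sigma=u^*-u$, define
$$f=f_0-\Lambda\big[\psi_1^\Lambda(s,\eta)\,\mathbf n+\psi_2^\Lambda(s,\eta)\,\iota_5\big],\qquad g\,dB=(\delta+M|x|)\,\iota_5\,dB^1.$$
The symmetric part of $\partial f/\partial u$ is at least $I_d$. The other conditions of Remark 1 are immediate, so this plant belongs to $\mathcal S_{L,M}$.

*Step 3: the limit $\Lambda\to\infty$.* Fix $T$, and let $T'$ be the minimum of $T$ and the first time at which $|Y-\bar Y|=\upsilon/(2|k|)$. Up to $T'$ we have $(s,\eta)\in\mathcal K$. All bounds below are uniform in $\Lambda$. With $N=k_n(\delta+M|x|)$,
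$$ds=\big[k_n\Lambda\eta^2/s+O(1)\big]dt,\qquad d\eta=\big[-k_n\Lambda\eta+O(1)\big]dt+N\,dB^1,\qquad\eta(0)=0.$$
Itô's formula for $\eta^2$ gives $I_\Lambda:=\mathbf E\int_0^{T'}\eta^2dt=O(1/\Lambda)$. Itô's formula for $\eta^4$ and the Burkholder–Davis–Gundy inequality then give
$$
\mathbf E\sup_{t\le T'}\eta^4\le C\big(I_\Lambda+I_\Lambda^{1/2}\big)\to0. \tag{17}
$$

We remove the large terms with a corrector, as in the perturbed test function method [6]. For $\varrho=\sqrt{s^2+\eta^2}$, Itô's formula gives
$$d(\varrho-s)=\Big[-k_n\Lambda\frac{\eta^2}s+\frac{N^2}{2s}+O(|\eta|)\Big]dt+O(|\eta|)\,dB^1.$$
Hence the terms of order $\Lambda$ cancel in the equation for $\hat\sigma=\sigma-\eta\iota_5+(\varrho-s)\mathbf n$, and
$$d\hat\sigma=\big[F(t,Y)+O(|\eta|+\Lambda^{-1})\big]dt+O(|\eta|)\,dB^1,$$
$$F=(I_d-\iota_5\iota_5^\top)\Big(\sum_{i<n}k_iy_{i+1}+k_nf_0\Big)+\frac{N^2}{2s}\mathbf n.$$
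The function $F$ is Lipschitz in $Y$ on the stopped region. Along the reference motion $N^2/(2s)=k_n\theta_0/\upsilon$, so $F(t,\bar Y)=\dot{\bar\sigma}$. Moreover $\hat\sigma(0)=\bar\sigma(0)$, $\dot w=x$, and
$$|Y-\bar Y|\le C\big(|w-\bar w|+|\hat\sigma-\bar\sigma|+|\eta|\big).$$
Doob's and Gronwall's inequalities, together with (17), yield $\mathbf E\sup_{t\le T'}|Y-\bar Y|^2\to0$. Therefore $\mathbf P(T'<T)\to0$, and $|x(t)|\to1$ uniformly on $[0,T]$ in probability.

*Step 4: conclusion.* Suppose (3) holds uniformly on $\mathcal S_{L,M}$. Fatou's lemma gives
$$1\le C_1(1+|u^*|^2)\mathrm e^{-\lambda T}+C_2(M'-M)^2.$$
Since $u^*$ does not depend on $T$, we obtain $C_2\ge(M'-M)^{-2}$. In the same way, (11) implies $C_3\ge(M'-M)^{-2}$.

If $2\Delta\le k_nM^2$, we may let $M'\downarrow M$, which contradicts $C_2<\infty$. This proves Theorem 2(ii). Under (9), letting $M'\downarrow M_c$ gives the lower bounds in Theorem 3. ∎

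### Proof of Proposition 2

The Hurwitz condition was obtained above from a time-invariant plant. For the second condition we test on linear plants, as in [10]. Let $J=\iota_2\iota_1^\top-\iota_1\iota_2^\top$, $y^*=u^*=0$, and
$$f=(I_d+\Lambda J)u+Lx_n,\qquad g\,dB=Mx_n\,dB^1,\qquad x(0)=(0,\dots,0,\iota_1).$$
Each $y_i$ stays in the plane spanned by $\iota_1,\iota_2$, on which $J$ is an isometry. With $\vartheta=\Delta_\infty/k_n$,
$$d\sigma=\big[-k_n\Lambda J\sigma-\vartheta\sigma+O(|w|)\big]dt+\big[M\sigma+O(|w|)\big]dB^1,$$
where the $O$-terms are linear in $w$ and independent of $\Lambda$. Since $J$ is skew-symmetric, $\mathbf E(|\sigma|^2+|w|^2)$ is bounded on $[0,T]$ uniformly in $\Lambda$. Integrating the equation then gives $\mathbf E|\int_0^t\sigma|^2=O(\Lambda^{-2})$.

The vector $w$ starts at zero and solves a fixed linear equation driven by $\sigma$. Hence $\mathbf E|w|^2=O(\Lambda^{-2})$ on $[0,T]$. Itô's formula for $|\sigma|^2$ now shows that $\mathbf E|x(T)|^2\to\mathrm e^{(M^2-2\vartheta)T}$ as $\Lambda\to\infty$. Since $T$ is arbitrary, (3) forces $M^2<2\vartheta$. ∎

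## 6 Examples

**Superlinear drift and diffusion.** Let $d=m=1$ and let $n$ be arbitrary. Take $f=u+u^3+P(x)$, where $P$ is an unknown polynomial of degree at most three, and let $g$ be an unknown polynomial of degree at most two. Since $v[(u^*+v)^3-(u^*)^3]\ge v^4/4$, Assumptions 1–2 hold with
$$\phi=r+r^3/4,\qquad\alpha=C(r+r^3),\qquad\beta=C(r+r^2),\qquad\delta=|g(z^*)|.$$
Here $C$ depends only on $n$ and on bounds for the coefficients and for $|y^*|$. Theorem 1 gives constant gains that achieve (3) for all initial states. Corollary 1 covers $f=u+P(x)$ with $P$ and $g$ of any prescribed degree.

**A state-dependent input gain.** Let $d=1$ and $f=b(x)(u-h(x))$. Suppose $h$ and $g$ are globally Lipschitz, and $b\ge1$ is locally Lipschitz with arbitrary growth. Then (4) and (5) hold with $\phi(r)=r$ and $u^*=h(z^*)$, for a $\rho$ independent of $b$. So Proposition 1 applies.

**Smaller gains.** The simulation in [7] uses $n=3$ and $k=\kappa(1,2.5,2.5,1)$. For these gains,
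$$|K(\mathrm i\omega)|^2=\kappa^2(1+1.25\omega^2+1.25\omega^4+\omega^6),\qquad\operatorname{Re}[\omega^4K(-\mathrm i\omega)]=\kappa(\omega^4-2.5\omega^6).$$
For $\kappa\ge L/2$, the choice $\tau=L/(2\kappa)$ and (8) give $\Delta=\Delta_\infty=\kappa(\kappa-2.5-L)$. The Hurwitz condition is $\kappa>25/21$. Thus (9) reads
$$\kappa>2.5+L+M^2/2.$$
For $L=\sqrt3/2$ and $M=0$, the threshold is about $3.37$, against $8.56$ in [7]. By Proposition 2 it cannot be lowered when $d\ge2$, even for time-invariant plants.

The admissible shapes also change. For $n\ge5$, the gains $k_i=\kappa\binom ni$ satisfy $k_2^2\le2k_1k_3$, so they violate (10) for every $\kappa$. By Theorem 1 they regulate $\mathcal F_{L,M}$ for all large $\kappa$.

## 7 Conclusion

For the classes considered here, extended PID control attains the exponential mean square estimate of [7] exactly when the input dominates the drift and the diffusion in the sense of (7). Under linear bounds, condition (9) enlarges the known gain set, and it is exact for time-varying plants with at least five inputs. We have not determined the full gain region in lower dimensions or for time-invariant plants. It would also be useful to extend Corollary 1 to general multivariable nonaffine plants.

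## Appendix

The first two lemmas are standard.

**Lemma A1** (cf. [5, Theorem 3.5]). Let $V\ge0$ be an Itô process defined up to the explosion time of $Y$, with $V(0)$ deterministic. Suppose $|Y|$ is bounded on $\{V\le N\}$ for every $N$. Suppose the drift of $V$ is at most $-\lambda V-W+c$, where $\lambda>0$ and $c\ge0$ are constants and $W\ge0$ is continuous and adapted. Then there is no explosion,
$$\mathbf EV(t)\le V(0)\mathrm e^{-\lambda t}+c/\lambda,$$
and $V(t)+\int_0^tW\,ds-ct$ is a supermartingale.

*Proof.* Stopping when $V$ reaches $N$ shows that this happens before time $t$ with probability at most $(V(0)+ct)/N$. This excludes explosion. The other claims follow from Itô's formula, localization and Fatou's lemma. ∎

**Lemma A2.** Consider stochastic differential equations with locally Lipschitz coefficients and a common initial point in an open set $O$. Suppose the coefficients converge locally uniformly on $O$ to locally Lipschitz limits, and the limiting solution is global and stays in $O$. If the equations are driven by the same Brownian motion, their solutions converge in probability, uniformly on bounded time intervals.

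*Proof.* Stop when either solution leaves a compact set $O'\subset O$. By Doob's and Gronwall's inequalities, the supremum of the stopped difference tends to zero in $L^2$. Now choose $O'$ so that, with probability close to one, the limiting path stays a fixed positive distance from its complement. ∎

**Lemma A3.** On each compact subset of $\{s>0\}$, the map $\psi(s,\eta)=(-\eta^2/s,\eta)$ is a uniform limit of smooth, globally Lipschitz, monotone maps of $\mathbb R^2$ that vanish at the origin.

*Proof.* The quadratic form of the Jacobian of $\psi$ is $(v_1,v_2)\mapsto(v_1\eta/s-v_2)^2$, so $\psi$ is monotone on the half-plane. Since $z^\top\psi(z)=0$, it remains monotone after we set $\psi(0)=0$. Let $\mathcal A$ be a maximal monotone extension. Its Yosida approximation
$$\mathcal A_\epsilon=\epsilon^{-1}\big[I-(I+\epsilon\mathcal A)^{-1}\big]$$
is everywhere defined, monotone and Lipschitz [2], and $\mathcal A_\epsilon(0)=0$.

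For $z$ in the compact set and small $\epsilon$, the contraction principle gives a solution $z'=z+O(\epsilon)$ of $z'+\epsilon\psi(z')=z$. Hence $\mathcal A_\epsilon(z)=\psi(z')\to\psi(z)$ uniformly. Finally, mollify $\mathcal A_\epsilon$ on a sufficiently small scale and subtract the value at the origin. ∎

## References

[1] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control of nonlinear systems, arXiv:2007.10123.

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[3] H. G. Eggleston, *Convexity*, Cambridge University Press, 1958.

[4] H. K. Khalil, Universal integral controllers for minimum-phase nonlinear systems, *IEEE Trans. Automat. Control* 45 (2000).

[5] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[6] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

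[7] B. Qu, C. Zhao, Theory and design of extended PID control for stochastic systems with structural uncertainties, arXiv:2512.02467.

[8] J. C. Willems, H. L. Trentelman, On quadratic differential forms, *SIAM J. Control Optim.* 36 (1998).

[9] J. Zhang, C. Zhao, L. Guo, On PID control theory for nonaffine uncertain stochastic systems, *J. Syst. Sci. Complex.* 36 (2023).

[10] C. Zhao, Exact PID and PI gain regions for uncertain non-affine MIMO systems, arXiv:2609.11130.

[11] C. Zhao, L. Guo, On the capability of PID control for nonlinear uncertain systems, *IFAC-PapersOnLine* 50 (2017), 1521–1526.

[12] C. Zhao, L. Guo, Extended PID control of nonlinear uncertain systems, arXiv:1901.00973.

[13] C. Zhao, L. Guo, Towards a theoretical foundation of PID control for uncertain nonlinear systems, *Automatica* 142 (2022); arXiv:2010.06864.

[14] C. Zhao, D. Wang, W. Xue, Beyond linear limits: Design of robust nonlinear PID control, *Automatica* 173 (2025), 112075.

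[15] C. Zhao, J. Zhu, L. Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems, arXiv:2610.32703.
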